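# TRADING NOISE FOR OMEGA: SHARP LIMITS OF THE UNIVERSAL CUMULATIVELY ENUMERABLE MEASURE

Claude

*Autonomous unpublished manuscript*

## Abstract

Schmidhuber's prior $\mu^E$ dominates all cumulatively enumerable measures, and no approximable prior dominates all approximable ones. We ask how far the first statement can be pushed towards the second. The answer is governed by noise.

We show that $\mu^E$ dominates every law that reads a prefix of an enumerable oracle only after the self-information of its own output has reached that prefix's Kolmogorov complexity. If the law reads earlier, the log-loss regret of $\mu^E$ is at most the largest shortfall plus a constant. For fair coin flips interleaved on any recursive schedule with the complemented bits of Chaitin's $\Omega$, this bound is almost surely attained up to a term logarithmic in the bound. For recursive nondecreasing regret rates of at least logarithmic growth, we characterize the sources that $\mu^E$ predicts together with their bitwise complements. It then predicts them under every recursive recoding that preserves lengths and prefixes.

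For coins of bias $0<\theta<1$ the criteria are exact. The regret is almost surely bounded iff the first $n$ bits of $\Omega$ yield estimates of $\theta$ with square-summable errors. Given a recursive nonincreasing error bound $\epsilon(n)\to0$, all coins meeting it have bounded regret iff $\sum\epsilon(n)^2<\infty$, and all are dominated iff $\sum\epsilon(n)/\sqrt n<\infty$. No machine that revises its first $n$ output bits $2^{O(n)}$ times dominates more coins than $\mu^E$, and the linear exponent is optimal.

## 1 Introduction to Noisy Laws with Oracles

An enumerable output machine (EOM) may revise its output, but only upwards in lexicographic order. A universal EOM fed with random bits defines a prior $\mu^E$ on histories. Schmidhuber [15, 16] proved that $\mu^E$ dominates every *cumulatively enumerable measure* (CEM), that is, every semimeasure whose lexicographic tail probabilities can be approximated from below. The same work contains Hutter's proof that there is no universal approximable semidistribution.

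Many laws lie between these two results. Since CEMs are defined through one particular order, one might expect $\mu^E$ to be useless on laws that run against this order.

**Example 1.1 (A coin that leans the wrong way).** A coin of bias $\Omega$ is a CEM. A coin of bias $1-\Omega$ is not, because already the probability of a leading 1 is not enumerable. Nevertheless $\mu^E$ dominates it (Example 5.1).

**Example 1.2 (Noise helps).** Let $\bar H$ be the bitwise complement of the halting sequence. The total log-loss of $\mu^E$ on $\bar H$ is infinite. Now corrupt the $n$-th bit with probability $3/(n+5)$, so that about $3\ln n$ of the first $n$ bits are wrong. The resulting law is dominated by $\mu^E$ (Example 3.1).

Both examples have the same explanation. Suppose a law is revised, but only after histories of probability at most $2^{-k}$. Then no tail probability moves by more than $2^{-k}$. An EOM can absorb such a revision, whatever its direction, by pushing mass $2^{-k}$ in from the bottom of the order. It can afford this about $2^k$ times, which is enough to follow about $k$ bits of $\Omega$. We will show that this exchange rate is optimal.

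### 1.1 Outline of Main Results

Section 2 fixes notation.

Section 3 extends the dominance theorem of [15] to laws with enumerable oracles (Theorem 3.1). Theorem 3.2 is the matching lower bound: insert the $i$-th complemented bit of $\Omega$ after $k(i)$ fair coin flips, with $k$ recursive and nondecreasing. If $\sum_i2^{i-k(i)}$ converges, this law is dominated. Otherwise the regret almost surely grows like the logarithm of the partial sums.

Section 4 gives a converse for arbitrary sources, at regret rates from $\log n$ upwards (Theorem 4.1). The prior $\mu^E$ predicts both a source and its complement iff the source is predicted by a law that reads one bit of $\Omega$ per bit of self-information, up to a slack of the order of the regret. At these rates, two opposite orders are as demanding as all recursive orderings of the binary tree together.

Section 5 characterizes the coins on which $\mu^E$ has bounded regret (Theorem 5.1). It finds the exact thresholds for bounded regret and for dominance, which turn out to differ (Theorem 5.2). Theorem 5.3 treats, for coins, the question in [15, Section 5.3] about always converging machines stronger than EOMs.

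Section 6 discusses consequences and earlier work.

## 2 Preliminaries

### 2.1 Notation

We largely follow [15]. Let $B=\{0,1\}$ and $B^\sharp=B^*\cup B^\infty$. The empty string is $\lambda$, the length of $x$ is $l(x)$, and $\bar x$ is its bitwise complement. We write $x_n$ for the first $n$ bits of $x$, or for $x$ itself if it is shorter. The symbols $\sqsubseteq$ and $\sqsubset$ mean prefix and proper prefix.

In the lexicographic order $\preceq$, a string precedes its extensions. For $x=y01^j$ put $x'=y1$. Then $x\preceq z\prec x'$ iff $x\sqsubseteq z$.

Logarithms are binary, and $K$ is prefix Kolmogorov complexity. For standard facts on $K$ and randomness see [8].

A *semimeasure* is a function $\rho:B^*\to[0,1]$ with $\rho(\lambda)=1$ and $\rho(x)\ge\rho(x0)+\rho(x1)$. It defines a random element of $B^\sharp$ that starts with $x$ with probability $\rho(x)$. It is a *measure* if equality always holds. We write $\rho(y\mid x)=\rho(xy)/\rho(x)$.

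**Definition 2.1 (Dominance, regret, learning).** We say $\rho$ *dominates* $\nu$ if $\rho\ge c\nu$ on $B^*$ for some $c>0$. If $\nu$ is a measure and $X$ is drawn from $\nu$, the *regret* of $\rho$ at time $n$ is $\log(\nu(X_n)/\rho(X_n))$. We say $\rho$ *learns* $\nu$ if the regret is almost surely bounded.

The ratio $\rho(X_n)/\nu(X_n)$ is a nonnegative supermartingale. It therefore has a finite limit almost surely, and learning means that this limit is almost surely positive. Dominance implies learning.

### 2.2 EOMs and Omega

Let $Y^0\preceq Y^1\preceq\cdots$ be the outputs of a universal EOM after $0,1,\dots$ steps on fair random input. For each $n$, the truncations $Y^s_n$ are nondecreasing in a finite set, so they stabilize. Put
$$\mu_s(x)=\Pr[x\sqsubseteq Y^s],\qquad \mu(x)=\mu^E(x)=\lim_s\mu_s(x).$$
The rationals $\mu_s(x)$ are recursive in $s$ and $x$. The regret of $\mu$ is denoted $R_n$.

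For any EOM $T$, define $\mu_T$ in the same way. Then $\mu$ dominates $\mu_T$ [15, Section 4.5]. In particular, $\mu(x)\ge c2^{-l(x)}$ for some $c>0$.

A sequence $A\in B^\infty$ is *enumerable* if it is the bitwise limit of a recursive sequence $A^0\preceq A^1\preceq\cdots$ of finite strings padded with infinitely many zeros. Chaitin's $\Omega$ [4], which we identify with its binary expansion, is enumerable and Martin-Löf random.

Let $\sigma(u)$ be the least $s$ with $\Omega^s_u=\Omega_u$. It is computable from $\Omega_u$, and $\Omega-\Omega^{\sigma(u)}\le2^{-u}$. We need the theorem of Kučera and Slaman [13] in the following form, and recall their argument.

**Lemma 2.1.** *If a recursive nondecreasing sequence of rationals $\alpha_s$ has a finite limit $\alpha$, then $\alpha-\alpha_{\sigma(u)}=O(2^{-u})$.*

**Proof.** Given $c$, lay out closed intervals $J_0,J_1,\dots$ of lengths $2^{-c}(\alpha_{s+1}-\alpha_s)$. Start $J_s$ at $\Omega^s$ or at the right end of $J_{s-1}$, whichever is larger. As $c$ varies, this gives a Martin-Löf test, so for some $c$ no $J_s$ contains $\Omega$. By induction, all $J_s$ then lie to the left of $\Omega$. The intervals from $J_s$ onwards fit between $\Omega^s$ and $\Omega$ without overlap. Hence $2^{-c}(\alpha-\alpha_s)\le\Omega-\Omega^s$. $\Box$

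## 3 Noise vs Oracle Information

### 3.1 Dominance Beyond CEMs

**Definition 3.1 ($A$-laws and their debt).** Let $A$ be enumerable. A semimeasure $\rho$ is an *$A$-law* if a program $Q$ with oracle $A$ halts on every $y$ with $\rho(y)>0$ and prints $\rho(0\mid y)$ and $\rho(1\mid y)$ as rationals. The program reads its oracle from left to right, and $u(y)$ denotes the number of bits read. Put
$$\kappa(u)=\max_{j\le u}K(A_j),\qquad \Delta(x)=\max\Big(0,\ \max_{y\sqsubset x}\big(\kappa(u(y))+\log\rho(y)\big)\Big).$$
We call $\Delta(x)$ the *debt* at $x$.

Thus the debt is the largest amount by which the complexity of the oracle prefixes read has exceeded the self-information $-\log\rho(y)$ of the history so far.

**Theorem 3.1.** *For every enumerable $A$ and every $A$-law $\rho$ there is $c>0$ such that, whenever $\rho(x)>0$,*
$$\mu^E(x)\ge c\,2^{-\Delta(x)}\rho(x).$$

**Proof.** Let $\omega_s(w)$ be recursive nonnegative rationals, nondecreasing in $s$ and eventually equal to $2^{-K(w)}$.

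*Step 1: a capped version of the law.* For an oracle $V$ and a time bound $s$, define a semimeasure $\rho^{V,s}$ as follows. Suppose that $Q$, with oracle $V$ and input $y$, halts within $s$ steps, reads $u$ bits, and prints $q_0,q_1\ge0$ with $q_0+q_1\le1$. Then set
$$\rho^{V,s}(yb)=q_b\cdot\min\big(\rho^{V,s}(y),\ \omega_s(V_0),\dots,\omega_s(V_u)\big).\tag{1}$$
Otherwise set $\rho^{V,s}(y0)=\rho^{V,s}(y1)=0$. These values are nondecreasing in $s$. If $\rho(x)>0$, induction on $l(x)$ gives
$$\rho^{A^s,s}(x)=2^{-\Delta(x)}\rho(x)\quad\text{for all large }s.\tag{2}$$

The probability that a sample from $\rho^{V,s}$ is $\succeq x$ equals
$$G^{V,s}(x)=\rho^{V,s}(x)+\sum_{y:\ y0\sqsubseteq x}\rho^{V,s}(y1).\tag{3}$$
It is nonincreasing in $x$ and nondecreasing in $s$.

*Step 2: changing the oracle moves the tails only a little.* Let $V\ne W$ have longest common prefix $w$. We claim that for all $x$,
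$$|G^{V,s}(x)-G^{W,s}(x)|\le\omega_s(w).\tag{4}$$
Let $F$ consist of the prefix-minimal inputs on which $Q$ asks for oracle bit $l(w)+1$ within $s$ steps. This set is the same for both oracles. The two semimeasures agree on every string that has no proper prefix in $F$.

If $x$ is such a string, all terms of (3) agree. Otherwise let $z\in F$ with $z\sqsubset x$. The terms with $y\sqsubset z$ agree. The remaining terms are the masses of pairwise incomparable proper extensions of $z$. By (1), their sum lies in $[0,\omega_s(w)]$ for either oracle. This proves (4).

*Step 3: making the tails enumerable.* If $A^s\ne A^{s+1}$, let $a_s=\omega_s(w)$, where $w$ is their longest common prefix. Otherwise let $a_s=0$. A nondecreasing sequence passes from extensions of $w0$ to extensions of $w1$ at most once. Hence $\sum_sa_s\le\sum_w2^{-K(w)}\le1$. Define
$$H_s(x)=\tfrac12\Big(G^{A^s,s}(x)+\sum_{t<s}a_t\Big)\in[0,1].$$
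By (4), $G^{A^{s+1},s+1}\ge G^{A^{s+1},s}\ge G^{A^s,s}-a_s$. So the recursive rationals $H_s(x)$ increase with $s$ to a limit $H(x)$. They are nonincreasing in $x$.

*Step 4: the machine.* On an infinite input $p$, the machine $T$ works as follows.

> At stage $s$, call $x$ a candidate if $l(x)\le s$ and $0.p_s+2^{-s}<H_s(x)$. Output the lexicographically largest candidate, or $\lambda$ if there is none.

Candidates remain candidates, so $T$ is an EOM. For $x\ne\lambda$, its limit output is $\succeq x$ iff $0.p<H(x)$. Therefore $\mu_T(x)=H(x)-H(x')$ if $x$ contains a 0, and $\mu_T(x)=H(x)$ otherwise. In both cases (2) gives $\mu_T(x)\ge\frac12 2^{-\Delta(x)}\rho(x)$. Finally, $\mu$ dominates $\mu_T$. $\Box$

Since $\kappa(u)\le u+2\log(u+1)+O(1)$, we obtain a convenient special case.

**Corollary 3.1.** *$\mu^E$ dominates every $A$-law with $\rho(y)=O(4^{-u(y)})$.*

**Example 3.1.** Return to Example 1.2. The halting sequence $H$ is enumerable. Its prefix $H_j$ is determined by $j$ and its number of ones, so $\kappa(u)\le3\log(u+1)+O(1)$. The noisy law has $u(y)=l(y)+1$, and each string of length $n$ has probability at most
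$$\prod_{j=1}^n\Big(1-\frac3{j+5}\Big)=\frac{60}{(n+3)(n+4)(n+5)}.$$
So its debt is bounded.

Without the noise, bounded loss would make $\bar H$ an atom of $\mu^E$. It would then be enumerable [15, Theorem 5.3], and $H$ would be recursive.

### 3.2 A Better Exchange Rate?

**Definition 3.2 (Interleaved laws).** A *schedule* is a recursive nondecreasing sequence of nonnegative integers $k(1),k(2),\dots$. The measure $\nu_k$ is obtained from fair coin flips by inserting the $i$-th bit of $\bar\Omega$ after the first $k(i)$ flips, at position $i+k(i)$. Let $m(n)$ be the number of inserted bits among the first $n$ bits, and put
$$S_m=\sum_{i\le m}2^{i-k(i)}.$$

We regard $\nu_k$ as an $\Omega$-law that reads $i$ bits at the $i$-th insertion and none elsewhere.

**Theorem 3.2.** *Let $k$ be a schedule. If $S_m$ is bounded, $\mu^E$ dominates $\nu_k$. Otherwise, $\nu_k$-almost surely, for all large $n$ and with $S=S_{m(n)}$,*
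$$\log S-8\log\log S-O(1)\ \le\ R_n\ \le\ \Delta(X_n)+O(1)\ \le\ \log S+2\log\log S+O(1).$$

The idea of the lower bound is this. As $\Omega^s$ rises, the typical strings of the corresponding law fall, while the EOM's output can only rise. A rising string passes a falling one at most once, so the EOM can serve only a limited number of versions of the law.

Fix $m\ge1$, and put $h=k(m)$ and $n=m+h$. For $r\in B^h$ and $w\in B^m$, let $Z(r,w)\in B^n$ be the result of inserting $\bar w$ into $r$ according to $k$.

For an integer $d\ge1$, call $w$ *$d$-covered* if there is a stage $s$ with $\Omega^s_m=w$ at which
$$\mu_s(Z(r,w))>2^{-d-h}\tag{5}$$
holds for at least a fraction $d^{-2}$ of all $r\in B^h$. The $d$-covered strings can be enumerated, uniformly in $m$ and $d$.

**Lemma 3.1.** *At most a fraction $2^{d+3}d^4/S_m$ of the strings in $B^m$ are $d$-covered.*

**Proof.** List them as $w^1\prec\dots\prec w^N$, with $N\ge1$. Their witnessing stages satisfy $s_1<\dots<s_N$. Let $r$ be uniform and independent of the EOM's input, and put
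$$\Phi_j=\Pr\big[Y^{s_j}_n\succeq Z(r,w^j)\big].$$
For $j\ge2$, let $i_j$ be the first position at which $w^{j-1}$ and $w^j$ differ. We have $Y^{s_{j-1}}\preceq Y^{s_j}$ and $Z(r,w^j)\prec Z(r,w^{j-1})$. Hence
$$\Phi_j-\Phi_{j-1}\ge\Pr\big[Z(r,w^j)\preceq Y^{s_j}_n\prec Z(r,w^{j-1})\big].\tag{6}$$

Consider pairs $r\preceq r^*$ that share their first $k(i_j)$ bits and both satisfy (5) for $w^j$ at stage $s_j$. By Cauchy–Schwarz, there are at least $\frac12(d^{-2}2^h)^22^{-k(i_j)}$ such pairs.

For each pair, $Z(r^*,w^j)$ lies in the range appearing in (6). It is $\succeq Z(r,w^j)$ because $r^*\succeq r$. It first differs from $Z(r,w^{j-1})$ at the $i_j$-th inserted bit, where it has a 0. So each pair contributes at least $2^{-h}2^{-d-h}$ to (6). Since the $\Phi_j$ lie in $[0,1]$, summing over $j$ gives
$$\sum_{j=2}^N2^{-k(i_j)}\le2^{d+1}d^4.\tag{7}$$

Put $c_i=2^{-k(i)}$ for $i\le m$, and $c_{m+1}=0$. The number of distinct $i$-bit prefixes of the $w^j$ is $N_i=1+\#\{j:i_j\le i\}$, and $N_i\ge N2^{i-m}$. As $c_i$ is nonincreasing,
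$$c_1+\sum_{j=2}^Nc_{i_j}=\sum_{i=1}^mN_i(c_i-c_{i+1})\ge N2^{-m}\sum_{i=1}^m2^i(c_i-c_{i+1})\ge N2^{-m}\,\frac{S_m}2.$$
By (7), the left side is at most $2^{d+2}d^4$. $\Box$

**Proof of Theorem 3.2.** *Upper bounds.* Since $k$ is nondecreasing,
$$\Delta(X_n)\le\max\Big(0,\max_{1\le j\le m(n)}\big(K(\Omega_j)-k(j)\big)\Big)+O(1).$$
If $S_m$ is bounded, the recursive weights $2^{-k(l(w))}$ on nonempty strings are summable. Then $K(\Omega_j)\le k(j)+O(1)$, and the debt is bounded.

In general, divide the weight of each $w\in B^j$ by $(S_j+2)\log^2(S_j+2)$. The total weight becomes at most $\int_2^\infty dt/(t\log^2t)<\infty$. Hence
$$K(\Omega_j)\le k(j)+\log(S_j+2)+2\log\log(S_j+2)+O(1).$$
Now apply Theorem 3.1.

*Lower bound.* Let $m_d$ be the least $m$ with $S_m\ge2^dd^6$, and let $n_d=m_d+k(m_d)$. By Lemma 3.1, the $d$-covered strings of length $m_d$ have uniform measure at most $8d^{-2}$. They form a Solovay test. So for all large $d$, the string $\Omega_{m_d}$ is not $d$-covered.

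Put $L_n=\mu(X_n)/\nu_k(X_n)$. For such $d$ we have $\Pr[L_{n_d}>2^{-d}]<d^{-2}$, because otherwise every sufficiently late stage would witness that $\Omega_{m_d}$ is $d$-covered. The maximal inequality for nonnegative supermartingales now gives
$$\Pr\Big[\sup_{n\ge n_d}L_n>d^22^{-d}\Big]\le2d^{-2}.$$
By Borel–Cantelli, almost surely $R_n\ge d-2\log d$ for all large $d$ and all $n\ge n_d$.

Given $n$, take the largest $d$ with $2^dd^6\le S$. Then $n\ge n_d$ and $\log S\ge d\ge\log S-6\log\log S-O(1)$. The lower bound follows. $\Box$

**Example 3.2.** Almost surely:

| Schedule $k(i)$ | Regret of $\mu^E$ |
|---|---|
| $0$ | $n+O(\log n)$ |
| $\lceil i/2\rceil$ | $n/3+O(\log n)$ |
| $i$ | $\log n+O(\log\log n)$ |
| $i+\lceil\log i\rceil$ | $(1+o(1))\log\log n$ |
| $i+\lceil2\log i\rceil$ | bounded |

## 4 Two Orders vs All Orders

The sequence $\Omega$ is learned by $\mu^E$ without any noise, while $\bar\Omega$ has nearly maximal regret. This success is due to the lexicographic order. Theorem 3.1, in contrast, makes no reference to the order. We now show that it accounts for every success that survives complementation, up to logarithmic terms.

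**Definition 4.1 (Recodings and regret rates).** A *recoding* is a recursive bijection $\pi$ of $B^*$ that preserves lengths and the prefix relation. A *rate* is a recursive nondecreasing integer function $g$ with $g(n)\ge\log(n+1)$. A semimeasure has *regret $O(g)$ on $\nu$* if there is a constant $c$ such that, $\nu$-almost surely, its regret is at most $cg(n)$ for all large $n$.

**Theorem 4.1.** *For any measure $\nu$ and any rate $g$, the following are equivalent.*

*(a) Both $x\mapsto\mu^E(x)$ and $x\mapsto\mu^E(\bar x)$ have regret $O(g)$ on $\nu$.*

*(b) Some $\Omega$-law $\rho$ with $u(y)\le-\log\rho(y)+O(g(l(y)+1))$ has regret $O(g)$ on $\nu$.*

*(c) For every recoding $\pi$, the semimeasure $x\mapsto\mu^E(\pi(x))$ has regret $O(g)$ on $\nu$.*

No computability assumption is made on $\nu$. The key fact is that, on average, $\mu(x)$ settles early on strings with probable complements. Put
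$$e_u(x)=\sup_{s\ge\sigma(u)}|\mu(x)-\mu_s(x)|.$$

**Lemma 4.1.** *There is a constant $C$ such that for all $n\ge1$ and $u\ge0$,*
$$\sum_{x\in B^n}\mu(\bar x)\,e_u(x)\le Cn^22^{-u}.$$

**Proof.** Let $U^s=Y^s_n$. Obtain $V^s$ from an independent copy of this process by padding with zeros to length $n$ and complementing. Then $U^s$ increases to a limit $U$, and $V^s$ decreases to a limit $V$. Also $\Pr[V=x]\ge\mu(\bar x)$ for $x\in B^n$. The rationals
$$\Phi_{n,s}=\Pr[U^s\succeq V^s]+\Pr[U^s\succ V^s]$$
increase to a limit $\Phi_n\le2$. For $x\in B^n$,
$$\mu(x)-\mu_s(x)=\big(\Pr[U\succeq x]-\Pr[U^s\succeq x]\big)-\big(\Pr[U\succ x]-\Pr[U^s\succ x]\big).$$
Both brackets are nonnegative and nonincreasing in $s$. So $e_u(x)$ is at most their sum at $t=\sigma(u)$. Averaging over $x=V$ and using $V\preceq V^t$, we get
$$\sum_x\mu(\bar x)e_u(x)\le\Phi_n-\Pr[U^t\succeq V]-\Pr[U^t\succ V]\le\Phi_n-\Phi_{n,t}.$$
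Now apply Lemma 2.1 to $\alpha_s=\sum_{n\le s}\Phi_{n,s}/n^2$, noting that $\Phi_n-\Phi_{n,t}\le n^2(\alpha-\alpha_t)$. $\Box$

**Proof of Theorem 4.1.** Clearly (c) implies (a).

*(b) implies (c).* The semimeasure $\rho^\pi(x)=\rho(\pi^{-1}(x))$ is an $\Omega$-law satisfying the same bound on $u$. Let $l(x)=n$.

If $\rho^\pi(x)\ge2^{-n}$, every $y\sqsubset x$ has $u(y)\le n+O(g(n))$. From $\kappa(u)\le u+2\log(u+1)+O(1)$ we get $\Delta(x)=O(g(n))$, and Theorem 3.1 applies. If $\rho^\pi(x)<2^{-n}$, use $\mu(x)\ge c2^{-n}$. In both cases $\mu(x)\ge2^{-O(g(n))}\rho^\pi(x)$, which gives (c).

*(a) implies (b).* Let the positive integer $c$ witness both regret bounds in (a). Define a measure $\rho$ by recursion. For $l(y)=n-1$, put
$$u(y)=\lceil-\log\rho(y)\rceil+(2c+10)g(n),\qquad s=\sigma(u(y)),$$
$$\rho(b\mid y)=\frac{\mu_s(yb)+4^{-n}}{\mu_s(y0)+\mu_s(y1)+2\cdot4^{-n}}.\tag{8}$$
Since $u$ is nondecreasing along prefixes, $\Omega_{u(y)}$ suffices for the whole computation. It remains to bound the regret of $\rho$.

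For $x\in B^n$ with $\nu(x)>0$, put $v(x)=\lfloor-\log\nu(x)\rfloor+(2c+7)g(n)$. Call $x$ *typical* if
$$\nu(x)\ge4^{-n}\quad\text{and}\quad\min(\mu(x),\mu(\bar x))\ge2^{-cg(n)}\nu(x).$$
By (a) and Borel–Cantelli, $X_n$ is almost surely typical for all large $n$.

Call a typical $x$ *bad* if $e_{v(x)}(x)>n^{-2}\mu(x)$. A bad $x$ with $v(x)=v$ satisfies
$$\mu(\bar x)e_v(x)>n^{-2}2^{-2cg(n)}\nu(x)^2\ge n^52^{-v-1}\nu(x).$$
By Lemma 4.1, these strings have total $\nu$-probability at most $2Cn^{-3}$. Only $2n+1$ values of $v$ occur for typical strings of length $n$. So almost surely only finitely many $X_n$ are bad.

Almost surely, the ratio $\rho(X_n)/\nu(X_n)$ is bounded. Also $\nu(X_n)\ge n^{-2}\nu(X_{n-1})$ for all large $n$, since this fails with probability at most $2n^{-2}$. Hence for all large $n$,
$$u(X_{n-1})\ge v(X_n)\ge v(X_{n-1}).$$
The stage $s$ used in (8) at $y=X_{n-1}$ therefore gives both $\mu(X_n)$ and $\mu(X_{n-1})$ with relative error $O(n^{-2})$. Moreover, $\mu_s(y0)+\mu_s(y1)\le\mu_s(y)$ and $4^{-n}=O(2^{-n}\mu(y))$. Consequently
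$$\frac{\rho(X_n)}{\rho(X_{n-1})}\ge\big(1-O(n^{-2})\big)\frac{\mu(X_n)}{\mu(X_{n-1})}$$
for all large $n$. Multiplying these inequalities, we find that $\inf_n\rho(X_n)/\mu(X_n)>0$ almost surely. Thus $\rho$ has regret $O(g)$. $\Box$

## 5 Coins with Nonrecursive Bias

### 5.1 Exact Criteria

For $0<\theta<1$, let $\beta_\theta$ be the law of independent bits that equal 1 with probability $\theta$.

**Definition 5.1 ($\Omega$-estimates and accuracy).** An *$\Omega$-estimate* is a sequence of rationals $t(0),t(1),\dots$ such that a single program computes $t(n)$ from $\Omega_n$ and halts. An *error bound* is a recursive nonincreasing sequence of positive rationals $\epsilon(1),\epsilon(2),\dots$ tending to 0. A real $\theta$ has *accuracy* $\epsilon$ if some $\Omega$-estimate satisfies $|t(n)-\theta|\le\epsilon(n)$ for all $n\ge1$.

**Theorem 5.1.** *Let $0<\theta<1$. If some $\Omega$-estimate satisfies*
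$$\sum_n(t(n)-\theta)^2<\infty,\tag{9}$$
*then $\mu^E$ learns $\beta_\theta$, and its expected regret is bounded. Otherwise its regret tends to infinity almost surely.*

**Theorem 5.2.** *Let $\epsilon$ be an error bound, and consider all $\theta\in(0,1)$ of accuracy $\epsilon$.*

*(a) $\mu^E$ learns all these $\beta_\theta$ iff $\sum_n\epsilon(n)^2<\infty$.*

*(b) $\mu^E$ dominates all these $\beta_\theta$ iff $\sum_n\epsilon(n)/\sqrt n<\infty$.*

Taking $\epsilon(n)=1/(\lceil\sqrt n\rceil\lceil\log(n+1)\rceil)$ separates the two notions.

**Corollary 5.1.** *There is a coin that $\mu^E$ learns but does not dominate.*

**Example 5.1.** Suppose a program, given $j$, makes at most $2^{3^j}$ successive rational guesses, the last of which is within $2^{-j}$ of $\theta$. Apply Lemma 2.1 to the sum that gives each such guess the weight $2^{-3^j-j}$. This shows that the last guess can be found from $3^j+j+O(1)$ bits of $\Omega$. So $\theta$ has accuracy $O(n^{-0.6})$, and $\beta_\theta$ is dominated.

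This covers every difference of enumerable reals in $(0,1)$, such as $1-\Omega$, since $O(2^j)$ guesses suffice for them.

### 5.2 Extracting the Bias from a Prior

A general Turing machine (GTM) may edit its output without restriction [15]. We prove the converse statements for a class of GTMs that contains the EOMs.

**Definition 5.2 (Revision bounds).** A GTM has *revision bound* $h$ if, on every input and for every $n\ge1$, the truncation of its output to $n$ bits changes at most $h(n)$ times.

Such a machine $T$ always converges, and we define $\mu_T$ as for EOMs. Every EOM has revision bound $2^{n+1}$.

**Lemma 5.1.** *If $T$ has revision bound $2^{O(n)}$, then $\mu_T$ is dominated by an everywhere positive measure $\xi$ that is an $\Omega$-law with $u(y)\le D(l(y)+1)$, for some integer $D$.*

**Proof.** Let the bound be $2^{dn}$. Let $c_{n,s}$ be the expected number of changes of the $n$-bit truncation during the first $s$ steps. Apply Lemma 2.1 to $\sum_{n\le s}2^{-(d+1)n}c_{n,s}$. For large $D$, it shows that the truncation changes after step $\sigma(Dn)$ with probability at most $4^{-n}$.

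Put $\eta(x)=\mu_T(x)+2^{-l(x)}$. For $l(x)=n\ge1$, we can thus compute from $\Omega_{Dn}$ a rational $\tilde\eta(x)$ within a factor $1\pm2^{-n}$ of $\eta(x)$. For $l(y)=n-1$, define
$$\xi(b\mid y)=\frac{\tilde\eta(yb)}{\tilde\eta(y0)+\tilde\eta(y1)}\ \ge\ \frac{1-2^{-n}}{1+2^{-n}}\cdot\frac{\eta(yb)}{\eta(y)}.$$
The factors $(1-2^{-n})/(1+2^{-n})$ have a positive product. So $\xi$ dominates $\eta$, and hence $\mu_T$. $\Box$

Fix such a $\xi$. For $z\in B^*$ and $n>l(z)$, let $t_z(n)$ be the least median of $\xi(1\mid X_{n-1})$, where $X$ is drawn from $\xi$ conditioned on $z\sqsubseteq X$. For $n\le l(z)$, put $t_z(n)=\frac12$. The rational $t_z(n)$ is computable from $z$ and $\Omega_{Dn}$.

**Lemma 5.2.** *If $\xi(X_n)/\beta_\theta(X_n)$ has a positive limit with positive $\beta_\theta$-probability, then $\sum_n(t_z(n)-\theta)^2<\infty$ for some $z$.*

**Proof.** Write $L_n$ for this ratio and $L$ for its limit. Put $p_n=\xi(1\mid X_{n-1})$ and $\Sigma=\sum_n(p_n-\theta)^2$.

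We begin with the classical Hellinger argument [11, 12]. For $p\in[0,1]$,
$$\sqrt{p\theta}+\sqrt{(1-p)(1-\theta)}\le\sqrt{1-(p-\theta)^2}\le e^{-(p-\theta)^2/2}.$$
So $\sqrt{L_n}\exp\big(\frac12\sum_{j\le n}(p_j-\theta)^2\big)$ is a nonnegative $\beta_\theta$-supermartingale, and it is almost surely bounded. Hence $\Sigma<\infty$ almost everywhere on $\{L>0\}$.

The limit $L$ is the density of the absolutely continuous part of $\xi$ with respect to $\beta_\theta$. So for some $C$, the event $E=\{\Sigma\le C\}$ has positive $\xi$-probability. By Lévy's zero-one law, there is a $z$ with $\xi(E\mid z)\ge\frac34$.

Now condition $\xi$ on $z$. For each $n>l(z)$, the inequality $|p_n-\theta|\ge|t_z(n)-\theta|$ has probability at least $\frac12$, because $t_z(n)$ is a median. It therefore holds together with $E$ with probability at least $\frac14$. Thus
$$C\ge\mathbb E[\Sigma\cdot1_E]\ge\tfrac14\sum_{n>l(z)}(t_z(n)-\theta)^2.\qquad\Box$$

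**Proof of Theorem 5.1.** Suppose that with positive probability the regret does not tend to infinity. Apply Lemmas 5.1 and 5.2 to the universal EOM. Then $t(n)=t_z(\lfloor n/D\rfloor)$ is an $\Omega$-estimate satisfying (9).

Conversely, assume (9). Choose a rational $a>0$ and an integer $q$ with
$$a<\theta<1-a,\qquad(1-a)^q\le\tfrac14.\tag{10}$$
Clip $t$ to $[a,1-a]$, and define a measure by $\rho(1\mid y)=t(\lfloor l(y)/q\rfloor)$. This $\Omega$-law has $\rho(y)\le(1-a)^{l(y)}\le4^{-u(y)}$, so $\mu$ dominates it by Corollary 3.1.

The relative entropy of a $\theta$-coin with respect to a $p$-coin is at most $(p-\theta)^2/(p(1-p))$ nats. So (9) bounds the expected regret of $\rho$, and hence that of $\mu$. Since $\mathbb E\,2^{-R_n}\le1$, the negative part of $R_n$ has bounded expectation, and therefore so has the positive part. By Fatou's lemma, $\lim R_n$ is almost surely finite. $\Box$

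### 5.3 Learning vs Dominance

For a closed interval $J$ of length $|J|$, let $\beta^+_J(y)$ and $\beta^-_J(y)$ be the maximum and minimum of $\beta_\theta(y)$ over $\theta\in J$. If $J$ has rational endpoints, these are rationals computable from $J$ and $y$.

**Lemma 5.3.**

*(i) If $J\subseteq[a,1-a]$, then $\sum_{y\in B^n}(\beta^+_J(y)-\beta^-_J(y))\le|J|\sqrt{n/(a(1-a))}$.*

*(ii) There are $c>0$ and a rational $\tau\in(0,\frac14]$ with the following property. Let $I\subseteq[\frac13,\frac23]$ satisfy $|I|\sqrt n\le1$. Let $I^0$ and $I^1$ be its leftmost and rightmost subintervals of length $\tau|I|$. Then*
$$\sum_{y\in B^n}\max\big(\beta^-_{I^0}(y),\beta^-_{I^1}(y)\big)\ge1+c|I|\sqrt n.$$

**Proof.** (i) The Fisher information of $n$ flips is $n/(\theta(1-\theta))$. By Cauchy–Schwarz, its square root bounds $\sum_y|\partial_\theta\beta_\theta(y)|$. Integrate over $J$.

(ii) We may assume $n\ge1$. Let $I=[p,p^*]$ and $j=\lfloor p(n-1)\rfloor$. The $\beta_\theta$-probability of more than $j$ ones has derivative
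$$n\binom{n-1}{j}\theta^j(1-\theta)^{n-1-j}.$$
For $\theta\in I$ we have $|j-\theta(n-1)|\le\sqrt n+1$. By Stirling's formula, the derivative is therefore at least $2c\sqrt n$ for an absolute constant $c>0$. Hence
$$\sum_y\max(\beta_p(y),\beta_{p^*}(y))\ge1+2c|I|\sqrt n.$$
By (i), replacing $\beta_p$ and $\beta_{p^*}$ by $\beta^-_{I^0}$ and $\beta^-_{I^1}$ loses at most $5\tau|I|\sqrt n$. Choose $\tau\le c/5$. $\Box$

**Block laws.** Cut the sequence into blocks of lengths $n_j$. Let $J_j\subseteq[a,1-a]$ be rational intervals containing $\theta$. Draw the blocks independently, giving $y\in B^{n_j}$ the probability $\beta^+_{J_j}(y)/W_j$, where $W_j$ normalizes. This is Shtarkov's distribution [17].

By Lemma 5.3(i), $1\le W_j\le1+O(|J_j|\sqrt{n_j})$. At block ends the resulting measure is at least $\beta_\theta/\prod_jW_j$. Summing over extensions gives the same bound for all strings. Hence
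$$\sum_j|J_j|\sqrt{n_j}<\infty\quad\Longrightarrow\quad\text{the block law dominates }\beta_\theta.\tag{11}$$

**Proof of Theorem 5.2.** *Convergent series.* Part (a) follows from Theorem 5.1.

For (b), choose $a$ and $q$ as in (10). Use blocks of lengths $n_j=q2^j$ for $j\ge0$. Let $J_0=[a,1-a]$. For $j\ge1$, let $J_j$ consist of the points of $J_0$ within $\epsilon(2^j-1)$ of $t(2^j-1)$. By Cauchy condensation, the series in (11) converges.

Inside block $j$, the block law reads $u=2^j-1$ bits of $\Omega$. The history there has probability at most $(1-a)^{q(2^j-1)}\le4^{-u}$. By Corollary 3.1, $\mu$ dominates the block law, and hence $\beta_\theta$.

*Divergent series.* Take $\xi$ and $D$ from Lemma 5.1 for the universal EOM. We construct $\theta$ as the common point of nested intervals $I_1=[\frac13,\frac23]$ and $I_{i+1}\in\{I_i^0,I_i^1\}$. Put
$$\ell_i=|I_i|=\tau^{i-1}/3,\qquad N_i=\#\{n\ge1:\epsilon(n)\ge\ell_i\},\qquad M_i=\lfloor N_i/D\rfloor.$$
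The sequence $N_i$ is recursive, nondecreasing and unbounded.

The choice of $I_{i+1}$ will be computed from $\Omega_{N_i}$. This ensures that $\theta$ has accuracy $\epsilon$. Indeed, $\Omega_n$ yields $I_i$ for the least $i$ with $N_i>n$, and this interval has length $\ell_i\le\epsilon(n)$.

Whenever $\epsilon(n)\le\frac13$, some $\ell_i$ lies in $[\tau\epsilon(n),\epsilon(n)]$. Exchanging the order of summation gives
$$\sum_iN_i\ell_i^2\ge\tau^2\sum_{n:\,\epsilon(n)\le1/3}\epsilon(n)^2,\qquad 2\sum_i\ell_i\sqrt{N_i}\ge\tau\sum_{n:\,\epsilon(n)\le1/3}\frac{\epsilon(n)}{\sqrt n}.$$
As $\sum_i\ell_i<\infty$, we conclude that $\sum_iM_i\ell_i^2=\infty$ in case (a), and that $\sum_i\ell_i\sqrt{M_i}=\infty$ in case (b).

*The choices in case (a).* Split the indices recursively into consecutive finite groups, each with $\sum M_i\ell_i^2\ge1$. Label the groups by strings so that every string is used infinitely often.

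At an index $i$ with label $z$, compute $t_z(1),\dots,t_z(M_i)$. Choose $I_i^1$ if at least half of these are at most the midpoint of $I_i$, and choose $I_i^0$ otherwise. At least $M_i/2$ of them are then at distance at least $\ell_i/4$ from $\theta$.

For every $\delta\ge0$ we have $\sum_{i:\,\ell_i\le4\delta}\ell_i^2\le18\delta^2$. Therefore, for each $z$,
$$18\sum_n(t_z(n)-\theta)^2\ge\tfrac12\sum_{i\text{ labelled }z}M_i\ell_i^2=\infty.$$
By Lemma 5.2, $\xi$ does not learn $\beta_\theta$, and so neither does $\mu$.

*The choices in case (b).* Put $M_0=0$ and $n_i=\min(M_i-M_{i-1},\lfloor\ell_i^{-2}\rfloor)$. By subadditivity of the square root,
$$\sum_i\ell_i\sqrt{M_i}\le2\sum_i\ell_i\sqrt{M_i-M_{i-1}}.$$
Since also $\ell_i\sqrt{\lfloor\ell_i^{-2}\rfloor}\ge\frac12$, it follows that $\sum_i\ell_i\sqrt{n_i}=\infty$.

Along with the intervals, we build strings $x^0=\lambda$ and $x^i=x^{i-1}y^i$. At step $i$, choose $y^i\in B^{n_i}$ and $I_{i+1}\in\{I_i^0,I_i^1\}$ so as to minimize
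$$\xi(y^i\mid x^{i-1})\big/\beta^-_{I_{i+1}}(y^i).$$
Since $l(x^i)\le M_i$, the string $\Omega_{N_i}$ suffices for this choice. By Lemma 5.3(ii), the minimum is at most $(1+c\ell_i\sqrt{n_i})^{-1}$. The point $\theta$ lies in every $I_{i+1}$, so
$$\frac{\xi(x^j)}{\beta_\theta(x^j)}\le\prod_{i\le j}\big(1+c\ell_i\sqrt{n_i}\big)^{-1}\longrightarrow0.$$
Thus neither $\xi$ nor $\mu$ dominates $\beta_\theta$. $\Box$

### 5.4 Do Stronger Machines Help?

An EOM revises its output at most exponentially often, and only in one direction. For coins, only the first restriction matters.

**Theorem 5.3.**

*(a) Let $T$ be a GTM with revision bound $2^{O(n)}$. Every coin learned by $\mu_T$ is learned by $\mu^E$, and every coin dominated by $\mu_T$ is dominated by $\mu^E$.*

*(b) Let $f$ be a recursive positive integer function with $f(n)/n$ nondecreasing and unbounded. There is a GTM $T$ with revision bound $2^{O(f(n))}$ such that $\mu_T$ dominates a coin that $\mu^E$ does not learn.*

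**Proof.** (a) Take $\xi$ and $D$ from Lemma 5.1. If $\mu_T$ learns $\beta_\theta$, Lemma 5.2 yields (9) with $t(n)=t_z(\lfloor n/D\rfloor)$, and Theorem 5.1 applies.

Now suppose $\xi\ge c\beta_\theta$. We first cap the probabilities of $\xi$, then slow down its use of the oracle.

Choose a rational $\gamma<1$ with $\gamma\ge\max(\theta,1-\theta)$. Parse each string from the left as $x=y^1\cdots y^jy$. A piece $y^i$ is closed as soon as it is nonempty and $\xi(y^i)\ge\gamma^{l(y^i)}$. The last piece $y$ is unfinished and may be empty. Put
$$\zeta(x)=\gamma^{l(y^1\cdots y^j)}\,\xi(y).$$
Closing a piece can only discard mass, so $\zeta$ is a semimeasure. It is an $\Omega$-law with the same bound on $u$ as $\xi$, and
$$c\beta_\theta(x)\le\zeta(x)\le\gamma^{l(x)}.$$

Choose $q$ with $\gamma^q\le4^{-D}$. Split $x$ into $q$ subsequences according to positions modulo $q$, and let $\rho(x)$ be the product of their $\zeta$-values. Then $\rho\ge c^q\beta_\theta$. Moreover, $\rho$ is an $\Omega$-law with $u(y)\le D(l(y)/q+1)$, so
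$$\rho(y)\le\gamma^{l(y)}\le4^{D-u(y)}.$$
By Corollary 3.1, $\mu$ dominates $\rho$.

(b) Choose recursively $0=e_0<e_1<\cdots$ with $e_j\ge2e_{j-1}$ and $F_j:=f(e_j)\ge4^je_j$. Put $F_0=0$. Then $F_j\ge2F_{j-1}$. Define
$$\epsilon(n)=1/\lceil\sqrt{F_j}\rceil\quad\text{for }F_{j-1}\le n<F_j.$$
This error bound has $\sum_n\epsilon(n)^2=\infty$. The proof of Theorem 5.2 supplies a $\theta\in[\frac13,\frac23]$ of accuracy $\epsilon$ such that $\mu$ does not learn $\beta_\theta$.

Form the block law $\rho$ whose $j$-th block ends at position $e_j$. Let $J_1=[\frac13,\frac23]$. For $j\ge2$, let $J_j$ consist of the points of $J_1$ within $\epsilon(F_{j-1})$ of $t(F_{j-1})$. Then $|J_j|\sqrt{e_j}\le2^{1-j}$ for $j\ge2$, so $\rho$ dominates $\beta_\theta$ by (11). Its program needs at most $f(n)$ bits of $\Omega$ at position $n$.

The GTM splits its input into independent uniform reals $U_1,U_2,\dots$ and works as follows.

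> At stage $s$, recompute up to $s$ output bits from the left. For bit $n$, run the program of $\rho$ for $s$ steps on the preceding bits, with oracle $\Omega^s_{f(n)}$. Compare the resulting probability of a 1 with the first $s$ digits of $U_n$. The bit is 1 if $U_n$ is certainly smaller, and 0 if it is certainly larger. End the string at the first inconclusive run or comparison. Edit the output from the first place where it differs from this string.

While $\Omega^s_{f(n)}$ stays fixed, the $n$-bit truncation of the output can only be extended. That oracle prefix changes fewer than $2^{f(n)}$ times. So the truncation changes $O(n2^{f(n)})=2^{O(f(n))}$ times. The limit output has law $\rho$. $\Box$

## 6 Consequences for Inductive Inference

### 6.1 Enumerable vs Cumulatively Enumerable Priors

Solomonoff's prior $\mu^M$ has regret $O(\log n)$ on every coin, since it dominates Laplace's rule. It learns a coin, however, only if the bias is recursive. Indeed, if it learns $\beta_\theta$, then with positive probability a monotone machine prints a sequence whose frequencies approach $\theta$ at a fixed recursive rate. This makes $\theta$ recursive [7].

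Passing from $\mu^M$ to $\mu^E$ therefore takes us from recursive biases to all those satisfying (9). This class is far larger than the enumerable biases, which are the only ones whose coins are CEMs. It is also invariant under $\theta\mapsto1-\theta$, although $\mu^E$ itself is highly asymmetric.

### 6.2 Relation to Previous Work

EOMs, CEMs and $\mu^E$ are due to Schmidhuber [15, 16]. Hutter [10] classified the existence of universal elements for several computability classes, and pointed to the CEMs as a natural class beyond the enumerable semimeasures. Poland [14] and Chernov and Schmidhuber [5] studied the associated description lengths. We know of no earlier determination of the stochastic laws, or even the coins, that $\mu^E$ learns or dominates.

Several ingredients come from earlier work.

- Step 3 of Theorem 3.1 makes an approximation monotone by adding its accumulated variation. This is the device used for weakly computable reals by Ambos-Spies, Weihrauch and Zheng [1], applied here to all tail probabilities at once. Step 4 is a form of the sampling construction in [15, Lemma 4.2].
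- Ferbus-Zanda and Grigorieff [9] proved that the complexities of approximating one object from below and from above add up to at least its ordinary complexity, up to logarithmic terms. Their use of two opposite approximations is the closest precursor of Lemmas 3.1 and 4.1.
- The series in Theorem 3.2 has the same form as the criterion of Barmpalias, Fang and Lewis-Pye [2] for the oracle use needed to compute all enumerable reals from $\Omega$; see also Tadaki [18]. Those results concern deterministic reductions rather than prediction.
- Hellinger criteria for absolute continuity go back to Kakutani [12] and to Kabanov, Liptser and Shiryaev [11].

Bounded regret at special parameter values is a case of superefficiency, studied by Barron and Hengartner [3]. Dębowski [6] considers the redundancy of computable codes on noncomputable distributions. Theorem 5.1 identifies the parameters of bounded regret for a prior that is itself only approximable.

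## 7 Concluding Remarks

The dominance of $\mu^E$ extends well beyond the CEMs, at an asymptotic rate of one bit of $\Omega$ per bit of noise. The interleaved laws show that this rate cannot be improved. For coins, it leads to exact criteria and makes the universal EOM as strong as any machine with an exponential revision bound.

Two questions remain open. We do not know whether the equivalence of (a) and (c) in Theorem 4.1 persists for bounded regret. And Theorem 5.3 compares always converging machines only on coins, so the full hierarchy asked for in [15] is still to be described.
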